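\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{url}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{A Short Proof of the Tight Context-aware Privacy Bound for Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saeidian, Yavuzy{\i}lmaz, Grosse, Schuppe, and Oechtering bounded the
\emph{pointwise maximal leakage} (PML) of a record when a histogram is
released with Laplace noise and every bin has probability at least
$\alpha$. We prove their theorem, in full generality, with a chain of two
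inequalities. The proof writes the difference between the released vector
and the true histogram as a sum of two independent vectors, one of which
vanishes with probability at least $\alpha$. It needs no expansion over the
bins, no optimization lemma, and no conversion from differential privacy.
The same two inequalities identify all the outcomes at which the bound is
attained.
\end{abstract}

\begin{IEEEkeywords}
Pointwise maximal leakage, Laplace mechanism, histogram query,
context-aware privacy.
\end{IEEEkeywords}

\section{Introduction}

A standard way to publish category counts without exposing individuals is
to perturb each count with Laplace noise. If the noise has scale $b$, then
the release satisfies \emph{differential privacy} (DP) with parameter
$2/b$~\cite{dwork}. This guarantee is the same for every population, so it
gives no credit for the uncertainty that an adversary already has about a
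record.

\emph{Pointwise maximal leakage} (PML)~\cite{pml,pmlgeneral} does account
for this uncertainty. It measures the largest factor by which one observed
outcome can raise an adversary's expected gain above its prior value.
Following an analysis of counting queries in~\cite{rethinking}, Saeidian
\emph{et al.}~\cite{histogram} considered histograms of independent
records, each of which falls in each bin with probability at least
$\alpha$. They showed that the PML of a record is at most
$2/b-\log(1-\alpha+\alpha e^{2/b})$, whatever the number of bins.

\textbf{Contributions.} We give a simpler proof of this theorem. Fix a
record and a candidate value for it. The observed vector minus the true
histogram is the sum of a vector that depends only on the other records and
a vector that compares the candidate with the true record. The triangle
inequality and independence separate the two, and the first contributes
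exactly the likelihood of the candidate. The theorem follows at once. We
also determine all cases of equality, which proves the tightness statement
made in~\cite{histogram}.

\textbf{Other related works.} The closest argument is due to Zhao,
Saeidian, and Oechtering~\cite[Cor.~1 and App.~B]{linear}, who treat
general linear queries. They apply the $\ell_1$ triangle inequality to each
term of a sum over classes, and obtain an intermediate estimate equivalent
to step~(a) below. That estimate is therefore not new. The triangle
inequality is also the key tool in~\cite{histogram} and in the original
analysis of the Laplace mechanism~\cite{dwork}, and its distance-dependent
form underlies metric privacy~\cite{metric}. What we contribute is the
shorter derivation through a sum of independent vectors, together with the
equality cases.

The theorem can also be deduced from the known fact that
$\varepsilon$-local DP bounds PML by
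$-\log(p_{\min}+(1-p_{\min})e^{-\varepsilon})$, where $p_{\min}$ is the
smallest prior probability; see~\cite{lip,pml}
and~\cite[Table~II]{density}. Related prior-dependent interpretations of DP
appear in work on membership privacy~\cite{membership,bounded}. Our proof
invokes none of these results. Section~\ref{sec:discussion} compares the
arguments.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and take logarithms to base $e$. The standard
basis of $\bR^k$ is $e_1,\ldots,e_k$. A database is a random tuple
$X=(D_1,\ldots,D_n)$ of records in a set $\cD$, and $Y\in\bR^k$ is the
released output. We denote the density of $Y$ by $M_Y$ and its conditional
density given $D_i$ by $M_{Y\mid D_i}$. All densities below are finite
mixtures of Laplace densities, and we use their continuous, strictly
positive versions.

\subsection{Pointwise Maximal Leakage}

PML was introduced through adversarial gain functions and shown to have a
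closed form~\cite{pml,pmlgeneral}. As in~\cite{histogram}, we work with the
closed form.

\begin{definition}[PML~\cite{pml,pmlgeneral}]
The pointwise maximal leakage from the record $D_i$ to the outcome $y$ is
\begin{equation}
\label{eq:pml}
    \ell(D_i\to y)=\log\,\sup_{d\in\cD}\,
    \frac{M_{Y\mid D_i}(y\mid d)}{M_Y(y)}.
\end{equation}
\end{definition}

On general alphabets the supremum is an essential supremum. The distinction
does not matter here, because the ratio will depend only on the bin of $d$
and every bin will have positive probability.

\subsection{The Laplace Mechanism}

\begin{definition}[Laplace mechanism~\cite{dwork}]
For a query $f:\cD^n\to\bR^k$ and a scale $b>0$, the Laplace mechanism
outputs $Y=f(X)+N$, where $N$ is independent of $X$ and has i.i.d.\
$\mathrm{Lap}(b)$ coordinates. That is, $N$ has density
\begin{equation*}
    \varphi(z)=(2b)^{-k}e^{-\norm{z}_1/b},\qquad z\in\bR^k.
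\end{equation*}
\end{definition}

\section{PML Analysis of the Histogram Query}

\subsection{The Upper Bound}

Partition $\cD$ into $k$ measurable bins, and set $h(d)=e_j$ when $d$ lies
in bin $j$. The histogram of $X$ is then $\sum_{m=1}^n h(D_m)$. For
$\alpha\in(0,1/k]$, let $\cQ_\alpha$ be the set of distributions of $X$
under which the records are independent and
\begin{equation*}
    \bP[h(D_i)=e_j]\geq\alpha
    \quad\text{for all } i\in[n],\ j\in[k].
\end{equation*}
The records may have different distributions.

\begin{theorem}[{\cite[Thm.~4]{histogram}}]
\label{thm:main}
Let $X\sim P_X\in\cQ_\alpha$, and let $Y=\sum_{m=1}^n h(D_m)+N$ be the
output of the Laplace mechanism with scale $b>0$. For every $i\in[n]$ and
every $y\in\bR^k$,
\begin{equation}
\label{eq:main}
\begin{aligned}
    \ell(D_i\to y)
    &\leq-\log\big(\alpha+(1-\alpha)e^{-2/b}\big)\\
    &=\frac{2}{b}-\log\big(1-\alpha+\alpha e^{2/b}\big).
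\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $d\in\cD$ and write $y-\sum_{m}h(D_m)=U+V$, where
\begin{equation*}
    U=y-h(d)-\sum_{m\neq i}h(D_m),\qquad V=h(d)-h(D_i).
\end{equation*}
Since $U$ is independent of $D_i$, we have
$M_{Y\mid D_i}(y\mid d)=\bE[\varphi(U)]$ and
\begin{align*}
    M_Y(y)=\bE[\varphi(U+V)]
    &\overset{\text{(a)}}{\geq}
      \bE[\varphi(U)]\;\bE\big[e^{-\norm{V}_1/b}\big]\\
    &\overset{\text{(b)}}{\geq}
      \bE[\varphi(U)]\,\big(\alpha+(1-\alpha)e^{-2/b}\big).
\end{align*}
Here (a) uses $\norm{U+V}_1\leq\norm{U}_1+\norm{V}_1$ and the independence
of $U$ and $V$, and (b) holds because $\norm{V}_1$ equals $0$ with
probability at least $\alpha$ and equals $2$ otherwise. As $d$ was
arbitrary, \eqref{eq:main} follows from~\eqref{eq:pml}.
\end{IEEEproof}

\subsection{Tightness}

It is stated in~\cite{histogram} that some outcome attains the bound
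whenever a bin has probability exactly $\alpha$. Inspecting (a) and (b)
proves this and locates all such outcomes. We assume $k\geq2$, since for
$k=1$ the leakage is zero, and so is the bound when $\alpha=1$.

\begin{proposition}
\label{prop:tight}
Let $k\geq2$. Equality holds in~\eqref{eq:main} if and only if there is a
bin $j$ such that
\begin{equation*}
    \bP[h(D_i)=e_j]=\alpha,\quad y_j\geq n,\quad
    y_l\leq0\ \text{ for all } l\neq j.
\end{equation*}
In particular, $y=ne_j$ attains the bound when bin $j$ has probability
$\alpha$ for record $i$.
\end{proposition}

\begin{IEEEproof}
The ratio in~\eqref{eq:pml} takes at most $k$ values. Hence equality holds
exactly when (a) and (b) are both equalities for some $d$. Let $h(d)=e_j$.
Step (b) is an equality if and only if $\bP[h(D_i)=e_j]=\alpha$.

Step (a) is an equality if and only if
$\norm{U+V}_1=\norm{U}_1+\norm{V}_1$ almost surely, that is,
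$U_lV_l\geq0$ almost surely for every $l\in[k]$. The nonzero values of $V$
are $e_j-e_l$ for $l\neq j$. Each has positive probability, and $V$ is
independent of $U$. The condition therefore says that, almost surely,
$U_j\geq0$ and $U_l\leq0$ for all $l\neq j$. We always have
$U_j\geq y_j-n$ and $U_l\leq y_l$ for $l\neq j$. These are all equalities
when the other $n-1$ records lie in bin $j$, an event of positive
probability. Thus (a) is an equality if and only if $y_j\geq n$ and
$y_l\leq0$ for all $l\neq j$.
\end{IEEEproof}

\section{Discussion and Conclusions}
\label{sec:discussion}

We close with two observations. The first concerns the steps that the proof
removes. The argument in~\cite{histogram} expands the denominator
of~\eqref{eq:pml} into $k$ terms, inverts the ratio, and estimates $k-1$
quotients of expectations coordinate by coordinate, before a final
monotonicity step. The argument in~\cite[App.~B]{linear} also expands over
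the classes. It then minimizes a linear function over the admissible priors
and must be specialized to the identity workload. The route through DP
first establishes DP of the Laplace mechanism, then averages over the other
records to get local DP of the channel from $h(D_i)$ to $Y$, and finally
converts local DP to PML. These arguments are all elementary, and ours uses
no tool that they lack. It is simpler because a single factorization of an
expectation replaces the expansion, the quotients, and the intermediate
privacy guarantees. The prior then enters only through
$\bP[V=0]\geq\alpha$.

Second, the proof shows what each hypothesis is for. The form of the noise
gives the pointwise inequality in (a), and independence gives the
factorization. The histogram structure and the constant $\alpha$ give (b),
and the number of bins plays no role in either step. In particular, for a
given record $D_i$, the bound~\eqref{eq:main} only requires that $D_i$ be
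independent of the histogram of the remaining records and that its own bin
probabilities be at least $\alpha$. The remaining records may be
arbitrarily correlated with one another.

\end{document}
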